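\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}

\title{A Gradient-Free Convergence Proof for the Smoothing Proximal Gradient Algorithm for Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sproga is the smoothing proximal gradient algorithm of Zhou, Du and Cai for convex clustering. Its $O(1/\epsilon)$ iteration bound is usually proved by differentiating a smoothed objective, estimating the Lipschitz constant of the gradient, and invoking the convergence theorem for FISTA. In this paper, we give a short proof that takes no derivative and quotes no convergence result. We add three elementary inequalities for one explicit function, and the sum telescopes along the iterates. This yields the full iteration bound and a smaller constant in the $O(1/t)$ rate. Two examples show that a sign in the printed algorithm must be corrected, and that the rate must be read, as in the original proof, with the smoothing parameter tied to the number of iterations.
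\end{abstract}

\section{Introduction}
Convex clustering gives each data point its own center and penalizes the differences between centers, so that clusters appear when centers fuse \cite{hocking,lindsten}. A second penalty can be added to discard uninformative features \cite{wang}. Neither penalty is differentiable. Zhou, Du and Cai \cite{zhou} handled the first by Nesterov's smoothing \cite{nesterov} and the second by the accelerated proximal method FISTA \cite{fista}. Their main result \cite[Theorem~1]{zhou} bounds the number of iterations that the resulting algorithm, Sproga, needs to reach a given accuracy.

That theorem belongs to a well-established line of work, which includes the closely parallel analysis of Chen {\it et al.} for structured regression \cite{chen} and the general framework of Beck and Teboulle \cite{bt}. The argument has five stages. One shows that the smoothed penalty is differentiable and finds its gradient by Danskin's theorem. One proves that the gradient is Lipschitz. One passes through the descent lemma to an inequality for a proximal gradient step. One derives from it the $O(1/t^2)$ rate for the smoothed problem. Finally, one returns to the original objective. The shortest treatments of the fourth stage that we know follow Tseng \cite{tseng} and Chambolle and Dossal \cite{cd}, and they still require the first three.

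In this paper, we remove the first three stages, and the smoothed problem with them. We work with an explicit function $\Phi$ of the centers and the dual variables. Each iteration solves two strongly convex subproblems built from $\Phi$ exactly. Adding their optimality inequalities to Young's inequality gives an estimate in which the dual variable is free. One choice of that variable makes the estimate telescope, and maximizing over it bounds the original objective.

Several ingredients are borrowed. The form of the error bound is Nesterov's \cite{nesterov}. The comparison point and the momentum algebra come from \cite{fista,tseng,cd}, and we include them in full. Viewing a proximal gradient step as the exact minimization of a surrogate is standard; see \cite{mairal}. Absorbing a bilinear term by Young's inequality is familiar from primal-dual methods \cite{cp}. Saddle-point accounts of acceleration appear in \cite{lan,wa}, which assume a Lipschitz gradient, and in \cite{tz}, which treats a different algorithm using additional slack and multiplier sequences. Our contribution is a shorter proof, not a new order of convergence.

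\section{Methods}
\subsection{Convex Clustering Formulation}
The columns of $X\in\mathbb R^{p\times n}$ are the data points, and those of $U\in\mathbb R^{p\times n}$ are their centers. An unmarked norm is the Euclidean or Frobenius norm. For each edge $l=(i,j)$ of a weighted graph on the data, put $c_l=e_i-e_j\in\mathbb R^n$ and $w_l=\lambda\omega_l>0$, where $\omega_l$ is the edge weight and $\lambda$ is the fusion parameter. The graph has at least one edge, so $S=\sum_l w_l>0$. The objective is
\begin{equation}\label{eq:f}
f(U)=\frac12\|U-X\|^2+r(U)+\sum_l w_l\|Uc_l\|_q,
\qquad r(U)=\gamma\sum_{k=1}^p\nu_k\|U_{k,\cdot}\|,
\end{equation}
where $\gamma,\nu_k\ge0$. Ordinary convex clustering is the case $\gamma=0$. We denote the unique minimizer of $f$ by $U^*$.

The theorem in \cite{zhou} concerns $q=2$. We allow $2\le q\le\infty$ here and treat $1\le q<2$ in Appendix~C. The unit ball $B$ of the dual norm then satisfies
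\begin{equation}\label{eq:dual}
\|y\|_q=\max_{b\in B}b^Ty,\qquad \|b\|\le1\quad(b\in B).
\end{equation}

\subsection{Smoothing Proximal Gradient Algorithm}
Fix $\mu>0$, and put $M=2S/\mu$ and $L=1+M$. Starting from $U^0=V^0=0$ and $\tau_0=1$, Sproga computes
\begin{align}
\alpha_l^t&=\argmin_{b\in B}\|b-V^tc_l/\mu\|,\label{eq:alpha}\\
G^t&=V^t-\frac1L\Bigl(V^t-X+\sum_l w_l\alpha_l^tc_l^T\Bigr),\label{eq:G}\\
U^{t+1}&=\argmin_U\Bigl\{r(U)+\frac L2\|U-G^t\|^2\Bigr\},\label{eq:U}\\
V^{t+1}&=U^{t+1}+\frac{\tau_t-1}{\tau_{t+1}}(U^{t+1}-U^t),
\qquad \tau_{t+1}=\frac{1+\sqrt{1+4\tau_t^2}}2.\label{eq:V}
\end{align}
This is Algorithm~1 of \cite{zhou} without its stopping test, indexed so that $U^t$ is the result of $t$ iterations. We have corrected one misprint. The momentum term in \eqref{eq:V} is printed there with a minus sign, although the text and the proof use FISTA, which has a plus sign. Section~\ref{sec:sign} shows that the correction is necessary.

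For a family $\beta=(\beta_l)$ of vectors in $B$, let us define
\begin{equation}\label{eq:Phi}
\Phi(U,\beta)=\frac12\|U-X\|^2+r(U)
+\sum_l w_l\Bigl(\beta_l^TUc_l-\frac\mu2\|\beta_l\|^2\Bigr)-f(U^*).
\end{equation}
This function is convex in $U$, and \eqref{eq:dual} gives
\begin{equation}\label{eq:compare}
\Phi(U^*,\beta)\le0,\qquad
f(U)-f(U^*)\le\max_\beta\Phi(U,\beta)+\frac{\mu S}2.
\end{equation}
Steps \eqref{eq:alpha}--\eqref{eq:U} say exactly that
\begin{equation}\label{eq:steps}
\alpha^t=\argmax_\beta\Phi(V^t,\beta),\qquad
U^{t+1}=\argmin_U\Bigl\{\Phi(U,\alpha^t)+\frac M2\|U-V^t\|^2\Bigr\}.
\end{equation}
Indeed, on completing squares, these two objectives become $-\frac\mu2\sum_l w_l\|\beta_l-V^tc_l/\mu\|^2$ and $r(U)+\frac L2\|U-G^t\|^2$, up to additive constants. In Appendix~A, we deduce from \eqref{eq:steps} that for every matrix $Z$ and every $\beta$,
\begin{equation}\label{eq:key}
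\Phi(U^{t+1},\beta)+\frac M2\|Z-U^{t+1}\|^2
\le\Phi(Z,\alpha^t)+\frac M2\|Z-V^t\|^2.
\end{equation}

\subsection{Convergence rate}
Parts (i) and (ii) below are the two assertions of \cite[Theorem~1]{zhou}.

\begin{theorem}\label{thm}
Let $R=\|U^*-U^0\|$. For every $\mu>0$ and every $t\ge1$,
\begin{equation}\label{eq:main}
0\le f(U^t)-f(U^*)\le\frac{\mu S}2+\frac{4SR^2}{\mu(t+1)^2}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] For any constant $\kappa>0$, running $t\ge1$ iterations with $\mu=\kappa/(t+1)$ gives
\[
|f(U^t)-f(U^*)|\le\Bigl(\frac\kappa2+\frac{4R^2}\kappa\Bigr)\frac S{t+1}=O(1/t).
\]
\item[(ii)] Let $\epsilon>0$ and $\mu=\epsilon/(2S)$. Then $|f(U^t)-f(U^*)|<\epsilon$ for every $t\ge\lfloor T\rfloor$, where
\begin{equation}\label{eq:T}
T=\sqrt{\frac{4R^2}\epsilon\Bigl(1+\frac{4S^2}\epsilon\Bigr)}.
\end{equation}
In particular, at most $T$ iterations are needed.
\end{enumerate}
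\end{theorem}
The proof is in Appendix~B.

\subsection{Parameter selection}
If $R>0$, the best constant in (i) is $\kappa=2\sqrt2R$, which gives the bound $2\sqrt2SR/(t+1)$ for every $t\ge1$. The proof in \cite{zhou} also ties $\mu$ to $t$, through $\mu=\epsilon/(2S)$ and $t=T$, and obtains $4\sqrt2SR/t$ when $\epsilon<4S^2$. That version follows from (ii), since \eqref{eq:T} then gives $\epsilon<4\sqrt2SR/T$.

Some such tie is unavoidable, as Section~\ref{sec:fixed} shows. To have the rate $O(1/t)$ along a single run, one can let $\mu$ decrease during the run, as proposed by Tran-Dinh \cite{td}. Appendix~D shows that our proof covers this variant too.

\section{Examples}
Both examples have $p=1$, $n=2$, $\gamma=0$ and a single edge. Neither is used in the proof of Theorem~\ref{thm}.

\subsection{The sign of the momentum term}\label{sec:sign}
Take $X=(1,1)$, $S=3$, $\epsilon=1/4$ and $\mu=\epsilon/(2S)$. Then $U^*=X$, $L=145$ and $T=\sqrt{4640}<69$. The iterates have the form $U^t=u_tX$ and $V^t=v_tX$, with $\alpha^t=0$ and $u_{t+1}=(1-1/L)v_t+1/L$. With a minus sign in \eqref{eq:V}, the number $v_{t+1}$ lies between $u_t$ and $u_{t+1}$, so $0\le u_t,v_t\le t/L$ by induction. The error $(1-u_t)^2$ then exceeds $\epsilon$ for all $t\le72$. Hence the iteration bound fails with the printed sign.

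\subsection{A fixed smoothing parameter}\label{sec:fixed}
Take $X=(1,-1)$, $S=1$ and any $\mu>0$. Here
\[
f(U)=1+\tfrac12\|U\|^2+|u_1-u_2|-(u_1-u_2),\qquad U=(u_1,u_2),
\]
so $U^*=0$. The first iteration gives $U^1=V^1=X/L$. If $V^t=X/L$, then $\alpha^t=M/L$ and $G^t=V^t$, so the iterates never move again. Thus $f(U^t)-f(U^*)=1/L^2$ for all $t\ge1$, and the error does not tend to zero when $\mu$ is fixed.

\section{Conclusion}
The convergence theorem for Sproga follows from the single inequality \eqref{eq:key}, which is a sum of three elementary ones. Differentiability of the smoothed penalty, the Lipschitz estimate, the descent lemma and the minimizer of the smoothed problem all play no part. The resulting bound holds for every $\mu>0$, and needs no assumption that the target accuracy is small.

\section*{Appendix A: Derivation of the one-step inequality}
Suppose that $x$ minimizes $\psi$ on a convex set, and that $\psi-\frac m2\|\cdot\|^2$ is convex for some inner-product norm. Then every $y$ in the set satisfies
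\begin{equation}\label{eq:growth}
\psi(x)+\frac m2\|y-x\|^2\le\psi(y).
\end{equation}
To see this, write $\psi(x)\le\psi(x+s(y-x))\le(1-s)\psi(x)+s\psi(y)-\frac m2s(1-s)\|y-x\|^2$, subtract $\psi(x)$, divide by $s$, and let $s\downarrow0$.

Abbreviate $U=U^{t+1}$, $V=V^t$, $\alpha=\alpha^t$ and $\|\beta\|_w^2=\sum_l w_l\|\beta_l\|^2$. Applying \eqref{eq:growth} to the two problems in \eqref{eq:steps}, with $m=\mu$ and $m=M$ respectively, we get
\begin{align}
\Phi(V,\beta)-\Phi(V,\alpha)&\le-\frac\mu2\|\beta-\alpha\|_w^2,\label{eq:a}\\
\Phi(U,\alpha)-\Phi(Z,\alpha)&\le\frac M2\bigl(\|Z-V\|^2-\|Z-U\|^2-\|U-V\|^2\bigr).\label{eq:b}
\end{align}
Only the bilinear term of $\Phi$ involves both arguments. Young's inequality $a^Tb\le\frac\mu2\|a\|^2+\frac1{2\mu}\|b\|^2$, together with $\|c_l\|^2=2$ and $M=2S/\mu$, therefore gives
\begin{equation}\label{eq:c}
\begin{split}
\Phi(U,\beta)-\Phi(U,\alpha)-\Phi(V,\beta)+\Phi(V,\alpha)
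&=\sum_l w_l(\beta_l-\alpha_l)^T(U-V)c_l\\
&\le\frac\mu2\|\beta-\alpha\|_w^2+\frac M2\|U-V\|^2.
\end{split}
\end{equation}
The sum of \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} is \eqref{eq:key}.

\section*{Appendix B: Proof of Theorem 1}
The recursion for $\tau_t$ gives $\tau_{t+1}^2-\tau_{t+1}=\tau_t^2$ and $\tau_t\ge1+t/2$. Put
\[
Z^t=U^t+\frac{U^*-U^t}{\tau_t},\qquad
E_t=\tau_t^2\Bigl(\Phi(Z^t,\alpha^t)+\frac M2\|Z^t-V^t\|^2\Bigr).
\]
By \eqref{eq:key}, for every $\beta$,
\begin{equation}\label{eq:E}
\tau_t^2\Bigl(\Phi(U^{t+1},\beta)+\frac M2\|Z^t-U^{t+1}\|^2\Bigr)\le E_t.
\end{equation}
Convexity and $\Phi(U^*,\beta)\le0$ give
\begin{equation}\label{eq:convex}
\tau_{t+1}^2\Phi(Z^{t+1},\beta)\le(\tau_{t+1}^2-\tau_{t+1})\Phi(U^{t+1},\beta)=\tau_t^2\Phi(U^{t+1},\beta),
\end{equation}
and the momentum step \eqref{eq:V} gives
\begin{equation}\label{eq:momentum}
\tau_{t+1}(Z^{t+1}-V^{t+1})=U^*-U^{t+1}-(\tau_t-1)(U^{t+1}-U^t)=\tau_t(Z^t-U^{t+1}).
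\end{equation}
So for $\beta=\alpha^{t+1}$, the left side of \eqref{eq:E} is at least $E_{t+1}$. Since $Z^0=U^*$, it follows that $E_t\le E_0\le MR^2/2$ for all $t$. Now \eqref{eq:E} with arbitrary $\beta$ shows that, for $t\ge1$,
\[
\max_\beta\Phi(U^t,\beta)\le\frac{MR^2}{2\tau_{t-1}^2}\le\frac{4SR^2}{\mu(t+1)^2}.
\]
With \eqref{eq:compare}, this proves \eqref{eq:main}, and (i) follows by substitution.

In (ii), we have $t+1>T\ge4SR/\epsilon$. If $t\ge1$, then \eqref{eq:main} bounds the error by $\epsilon/4+\epsilon/2<\epsilon$. The case $t=0$ arises only when $T<1$, which forces $R^2<\epsilon/4$. For $s\ge0$, the function $f(sU^*)$ is $R^2s^2/2$ plus an affine function of $s$, and it is minimized at $s=1$. Hence $f(0)-f(U^*)=R^2/2<\epsilon$. \hfill$\square$

\section*{Appendix C: The norms with $1\le q<2$}
The assumption $q\ge2$ was used only through $\|b\|\le1$, in the second inequality of \eqref{eq:compare}. For $1\le q<2$, H\"older's inequality gives $\|b\|^2\le D=p^{2/q-1}$ on $B$. So \eqref{eq:main} holds with $\mu SD/2$ as its first term. The rate in (i) is still $O(1/t)$. With $\mu=\epsilon/(2SD)$, the error is below $\epsilon$ whenever $t\ge1$ and $t+1\ge4\sqrt D\,SR/\epsilon$.

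For $q=1$, dependence on $p$ cannot be avoided. Repeating the row $X$ of Section~\ref{sec:fixed} $p$ times gives $p$ independent copies of that example, with $S=1$, $R=0$ and error $p/L^2$.

\section*{Appendix D: A decreasing smoothing parameter}
Following the schedule of \cite{td}, take $\tau_t=t+1$. In iteration $t$, use $\mu_t=\kappa/(t+1)$, $M_t=2S/\mu_t$ and $L_t=1+M_t$. Write $\Phi_\mu$ for \eqref{eq:Phi}, and define $Z^t$ as before. Then \eqref{eq:key} holds with $\mu_t$ and $M_t$, and \eqref{eq:momentum} is unchanged.

The function $\Phi_\mu(U,\beta)$ is jointly convex in $(U,\mu)$, satisfies $\Phi_0(U^*,\beta)\le0$, and
\[
(Z^{t+1},\mu_{t+1})=\frac{t+1}{t+2}\,(U^{t+1},\mu_t)+\frac1{t+2}\,(U^*,0).
\]
Thus \eqref{eq:convex} is replaced by $\tau_{t+1}\Phi_{\mu_{t+1}}(Z^{t+1},\beta)\le\tau_t\Phi_{\mu_t}(U^{t+1},\beta)$. Since $M_t=\tau_tM_0$, the argument of Appendix~B applies to
\[
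E_t=\tau_t\Phi_{\mu_t}(Z^t,\alpha^t)+\frac{M_0}2\tau_t^2\|Z^t-V^t\|^2
\]
and gives $t\,\Phi_{\mu_{t-1}}(U^t,\beta)\le E_{t-1}\le E_0\le SR^2/\kappa$. By \eqref{eq:compare}, a single run satisfies
\[
f(U^t)-f(U^*)\le\Bigl(\frac\kappa2+\frac{R^2}\kappa\Bigr)\frac St\qquad\text{for all }t\ge1.
\]

\end{document}
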